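\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}\def\mB{{\mathbb B}}
\def\cA{{\mathcal A}}\def\cB{{\mathcal B}}\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}\def\cG{{\mathcal G}}\def\cO{{\mathcal O}}\def\cS{{\mathcal S}}
\def\bG{{\bf G}}\def\bg{{\bf g}}\def\eps{\varepsilon}
\def\aalg{\alpha_{\rm alg}}\def\alad{\alpha_{\rm lad}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Continuous solvability of binary perceptrons -- \\ a large deviation view of the computational gap}
\author{Claude}
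\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Stojnic \cite{Sto25a} developed a large deviation interpolation to study the rare, well connected solution clusters that are believed to govern the computational gap of binary perceptrons. We identify a connectivity property that disappears exactly at the threshold $\aalg$ of Lipschitz algorithms, for the asymmetric and the symmetric perceptron and at every margin. Below $\aalg$, an exact solution can be followed continuously, through single flips, over a random sphere of instances of any fixed dimension. Above $\aalg$, there is a fixed dimension in which not even approximate solutions can be chosen continuously. As a result, $\aalg$ is a sharp threshold far beyond stable algorithms. Below it, the probability of failure can be made exponentially small. Above it, an algorithm with \emph{any} Lipschitz constant or polynomial degree $\Lambda$ fails with probability at least $(\Lambda n)^{-O(1)}$, and for Lipschitz maps a power law is the true behavior up to capacity. For the symmetric perceptron the transition is visible in a single instance: $\aalg$ is the limit of the thresholds for the $k$-dimensional analogues of the wide web of Abbe, Li, and Sly.

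\vspace*{0.2in}\noindent{\bf Index Terms: Binary perceptrons; computational gaps; large deviations; solution clusters; Morse theory}.

\section{Introduction}

In \cite{Sto25a}, the fully lifted interpolation of bilinearly indexed random processes (blirps) was extended to a large deviation setting. The purpose was to reach atypical parts of random solution spaces, with the asymmetric and symmetric binary perceptrons (ABP and SBP) as the main examples. Typical solutions of these models are isolated \cite{PX21,ALS21,GL26}, yet efficient algorithms succeed at positive constraint density \cite{KR98,ALS22}. Baldassi et al.\ \cite{Bald15} attributed this to rare, well connected clusters and proposed the \emph{local entropy} (LE) as a way to detect them. For the zero-margin ABP, the numerical evaluations in \cite{Sto25b} place the breakdown of the LE at a density between $0.77$ and $0.78$.

Behind these computations lies a structural question: which property of the solution space is lost at the density where algorithms stop working? Abbe, Li, and Sly \cite{ALS22} proved that at small density the SBP has a cluster of maximal diameter, a \emph{wide web}. They asked whether its threshold is the algorithmic one \cite[Question 1]{ALS22}; see also \cite{GL26}. Connected solutions and the topology of solution sets have been studied by physics methods in \cite{Bar26,KD24}.

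\subsection{The link to algorithmic hardness}

Hardness proofs based on the overlap gap property (OGP) \cite{GKPX22,HS21} assume that the algorithm is stable. Huang, Sellke, and Sun \cite{HSS26} characterized what algorithms with a dimension-free Lipschitz constant achieve in perceptron models. Zhang and Sun \cite{ZS26} simplified the characterization for the zero-margin ABP and located the threshold $\aalg$ at $0.7624\ldots$. Related arguments treat polynomials of degree $o(n)$ \cite{GJW20,HS25}. In these works the threshold is tied to a class of algorithms and to a quantitative stability assumption.

We show that $\aalg$ is a property of the solution sets themselves, and that continuity can replace stability. Theorem \ref{thm:main} has three parts.

\textbf{\emph{(i)}} Solutions can be chosen continuously over random $k$-dimensional spheres of instances for every $k$ when $\alpha<\aalg$, and only for bounded $k$ when $\alpha>\aalg$. The choice may depend on the whole family, and no modulus of continuity is assumed.

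\textbf{\emph{(ii)}} Algorithms whose Lipschitz constant is $e^{o(n)}$ can have an exponentially small failure probability below $\aalg$ and cannot above it. The impossibility also holds for polynomials of degree $e^{o(n)}$.

\textbf{\emph{(iii)}} A single SBP instance contains $k$-dimensional wide webs for every $k$ when $\alpha<\aalg$, and only for bounded $k$ when $\alpha>\aalg$.

The hardness proofs of \cite{HSS26,ZS26} analyze the Doob martingale of the algorithm, which is well behaved because the algorithm is Lipschitz. A merely continuous map provides no such martingale. Our main step is to produce one from Morse theory. It combines the topology of $p$-convex sets \cite{HL13} with the martingale description of envelopes that is familiar from pluripotential theory \cite{BS92}. The other new step turns a Lipschitz algorithm into a continuous family of \emph{exact} solutions.

The analysis between these two steps builds on earlier work. The two clocks and the form of inequality (\ref{eq:budget}) come from \cite{HSS26}, and the use of uniform concentration goes back to \cite{Sub24,HS23}. The remaining-variance inequalities (\ref{eq:link}), their realization by alternating matrix products, the reference sign martingale, and the convex repair step follow the treatment of the zero-margin ABP in \cite{ZS26}. We prove the versions that we need, so Theorem \ref{thm:main} does not rely on any result of \cite{HSS26,ZS26}.

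Section \ref{sec:setup} gives the definitions. Sections \ref{sec:obs} and \ref{sec:con} establish the two directions and end with the theorem. Section \ref{sec:prac} discusses its consequences.

\section{Mathematical setup -- selections, webs, and ladders}
\label{sec:setup}

Let $I=[\kappa,\infty)$ with $\kappa\in\mR$ (ABP), or $I=[-\kappa,\kappa]$ with $\kappa>0$ (SBP). Let $m=\lfloor\alpha n\rfloor$, let $G\in\mR^{m\times n}$ have i.i.d.\ standard normal entries, and let $\mB^n=\{\pm n^{-1/2}\}^n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. ``With high probability'' (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. A \emph{solution} is an $x\in\mB^n$ with $Gx\in I^m$. The approximate solutions form the set
\begin{equation}
\cS_\eps(G)=\{x\in\mR^n:\ \dist(x,\mB^n)\le\eps,\ \dist(Gx,I^m)\le\eps\sqrt n\}.
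\end{equation}

\step{Algorithms}
An algorithm is a map $\cA(G,\xi)\in\mR^n$, where $\xi$ is an independent standard Gaussian vector. It is \emph{$\Lambda$-Lipschitz} if $\sqrt n\,\cA$ has Lipschitz constant at most $\Lambda$. It \emph{$\eps$-fails} if $\cA(G,\xi)\notin\cS_\eps(G)$. A density $\alpha$ is \emph{attainable} if for every $\eps>0$ there are a constant $\Lambda$ and $\Lambda$-Lipschitz algorithms that $\eps$-fail with probability $o(1)$. The supremum of attainable densities is $\aalg$.

At an attainable density one can in fact arrange
\begin{equation}\label{eq:expfail}
\mP(\cA\ \eps\mbox{-fails})\le e^{-cn}.
\end{equation}
Indeed, take $\cA$ for the tolerance $\eps/2$. The inputs on which it succeeds and $\|G\|_{op}\le(2+\sqrt\alpha)\sqrt n$ have probability at least $1/2$. Within distance $c'\sqrt n$ of these inputs $\cA$ does not $\eps$-fail, and Gaussian isoperimetry gives (\ref{eq:expfail}).

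\step{Selections and webs}
The \emph{solution complex} $\cC(G)$ is the union of the faces of the cube $\conv\mB^n$ all of whose vertices are solutions. Its connected components correspond to the usual single-flip clusters. For independent copies $G_0,\dots,G_k$ of $G$, put
\[
G(\theta)=\sum_{j=0}^k\theta_jG_j,\qquad\theta\in\mR^{k+1}.
\]
For each $\theta$ in the unit sphere $\mS^k$, this is a standard instance.

A \emph{$k$-selection} is a continuous $\varphi:\mS^k\to\mR^n$ with $\varphi(\theta)\in\cC(G(\theta))$ for all $\theta$. For the SBP, a \emph{$k$-web} is a continuous odd map $\varphi:\mS^k\to\cC(G_0)$. A $1$-web exists exactly when some cluster contains both $x$ and $-x$, so it is the wide web of \cite{ALS22}. Replacing $\cC$ by $\cS_\eps$ defines \emph{$\eps$-approximate} selections and webs.

\step{Ladders}
Both directions of the proof pass through one scalar object. An \emph{$\eps$-ladder} for $(\alpha,I)$ has a column part and a row part.

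The column part consists of $\sigma$-fields $\cF_0\subset\dots\subset\cF_L$ with $\cF_0$ trivial, a mean zero $\cF_L$-measurable sign $Y$, and standard normals $W_1,\dots,W_L$. Each $W_l$ is $\cF_l$-measurable and independent of $\cF_{l-1}$. We set
\[
Y_l=\mE[Y|\cF_l],\qquad t_l=\|Y_l\|^2,\qquad c_l=\mE[YW_l],\qquad\cB_l=\sum_{j>l}c_j^2,
\]
and require $0<t_l-t_{l-1}\le\eps$. Note that $t_0=0$ and $t_L=1$. Since $c_l=\mE[(Y_l-Y_{l-1})W_l]$, we have $c_l^2\le t_l-t_{l-1}$.

The row part consists of a Brownian motion $Z$ in a filtration $(\cG_t)$ and a variable $D\in L^2$ with $Z_1+D\in I$ almost surely. With $D_0=0$ and $D_l=\mE[D|\cG_{t_l}]$ for $l\ge1$, we require
\begin{equation}\label{eq:link}
\alpha\|D-D_l\|^2\le\cB_l+\eps,\qquad0\le l\le L.
\end{equation}

We may always take $c_l\ge0$. We may also take $(\cG_t)$ to be the filtration of $Z$, and $D$ to be a function of $Z_{t_1},\dots,Z_{t_L}$. To see this, condition $D$ on these variables. The constraint $Z_1+D\in I$ survives because $I$ is convex. The same conditioning turns $D_l$ into a function of $Z_{t_1},\dots,Z_{t_l}$, so (\ref{eq:link}) survives as well.

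Call $(\alpha,I)$ \emph{feasible} if it has $\eps$-ladders for all $\eps>0$. Lowering $\alpha$ preserves feasibility. Let $\alad$ be the supremum of feasible densities.

\section{From continuous maps to ladders -- the obstruction}
\label{sec:obs}

\subsection{Topology produces a diffusion}

A \emph{frame} in $\mR^N$ is a matrix $\Sigma\in\mR^{N\times k}$ with $\Sigma^T\Sigma={\rm Id}_k/k$. A \emph{$k$-diffusion} is a process
\[
z_s=z_0+\int_0^{s}\Sigma_r\,dB_r,\qquad0\le s\le T.
\]
Here $z_0$ is deterministic, $B$ is a $k$-dimensional Brownian motion, $\Sigma_r$ is a frame that is progressively measurable in the filtration of $B$, and $T$ is a bounded stopping time. We say that $z_0$ \emph{reaches} a compact set $\Gamma$ if $k$-diffusions from $z_0$ make $\mE\dist(z_T,\Gamma)^2$ arbitrarily small.

Let $n>k$ and let $\varphi:\mS^k\to\mR^n$ be continuous. We treat two cases together.
\begin{itemize}
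\item[(A)] $\Gamma\subset\mR^{k+1}\times\mR^n$ is the graph of $\varphi$, and ${\mathcal Z}=\{0\}\times\mR^n$.
\item[(B)] $\varphi$ is odd, $\Gamma=\varphi(\mS^k)\subset\mR^n$, and ${\mathcal Z}=\{0\}$.
\end{itemize}
The goal is to show that some point of ${\mathcal Z}$ reaches $\Gamma$.

\step{A nested functional}
With $g$ standard normal in $\mR^k$, define
\begin{equation}\label{eq:psi}
\psi_0=\dist(\cdot,\Gamma)^2,\qquad\psi_{j+1}(z)=\min_{\Sigma,\ 0\le s\le1}\mE\,\psi_j(z+\sqrt s\,\Sigma g).
\end{equation}
By induction, $\sqrt{\psi_j}$ is $1$-Lipschitz (Minkowski's inequality) and $\psi_j\ge\dist(\cdot,\conv\Gamma)^2$ (Jensen's inequality). The minimum is over a compact set, so it has a Borel selector. Concatenating the selected steps shows that $\psi_j(z_0)=\mE\dist(z_T,\Gamma)^2$ for some $k$-diffusion from $z_0$.

Taking $s=0$ shows that $\psi_j$ decreases to a limit $\psi$. Every zero of $\psi$ reaches $\Gamma$. The limit vanishes on $\Gamma$, tends to infinity at infinity, and satisfies
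\begin{equation}\label{eq:submean}
\psi(z)\le\mE\,\psi(z+\sqrt s\,\Sigma g)\qquad\mbox{for all }z,\ \Sigma,\ 0\le s\le1.
\end{equation}
In case (B) it is even.

\step{Bounding the Morse index}
Suppose that $\psi$ has no zero on ${\mathcal Z}$. Then $\psi\ge4a$ on ${\mathcal Z}$ for some $a>0$. Let $\varrho$ be a smooth even mollifier and put $f=\psi*\varrho+\lambda|z|^2$. If $\lambda>0$ and the support of $\varrho$ are small, then $f<a$ on $\Gamma$ and $f>3a$ on ${\mathcal Z}$.

The function $\psi*\varrho$ inherits (\ref{eq:submean}). Letting $s\downarrow0$ gives
\[
{\rm tr}(\Sigma^T\nabla^2f\,\Sigma)\ge2\lambda\qquad\mbox{for every frame }\Sigma.
\]
Perturb $f$ slightly in $C^2$ so that it is Morse on the compact set $\Omega=\{f\le2a\}$ and $2a$ is a regular value. In case (B), perturb on the manifold $(\mR^n\setminus\{0\})/\pm$. We still have $\Gamma\subset\Omega$ and $\Omega\cap{\mathcal Z}=\emptyset$. The Hessian still has positive trace on every $k$-plane, so every critical point has index at most $k-1$. By Morse theory \cite[Theorem 3.5]{Mil63}, the space $\Omega$ in case (A), and $\Omega/\pm$ in case (B), has the homotopy type of a CW complex of dimension at most $k-1$.

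In case (A), the maps $\theta\mapsto(\theta,\varphi(\theta))$ and $(\theta,x)\mapsto\theta/|\theta|$ factor the identity of $\mS^k$ through $\Omega$. This contradicts $H_k(\Omega)=0$.

In case (B), the odd maps $\varphi$ and $x\mapsto x/|x|$ induce $\mR P^k\to\Omega/\pm\to\mR P^{n-1}$. The composition pulls the generator of $H^1(\mR P^{n-1};{\mathbb Z}_2)$ back to the generator of $H^1(\mR P^k;{\mathbb Z}_2)$, whose $k$-th power is nonzero. This contradicts $H^k(\Omega/\pm;{\mathbb Z}_2)=0$.

\begin{proposition}\label{prop:top}
In each of the cases (A) and (B), some point of ${\mathcal Z}$ reaches $\Gamma$.
\end{proposition}
\begin{proof}
By the two contradictions above, $\psi$ has a zero on ${\mathcal Z}$.
\end{proof}

\subsection{A bilinear comparison -- uniformly over all frames}

The diffusion of Proposition \ref{prop:top} depends on the matrices in an arbitrary way. We therefore need an estimate that holds at all points and for all frames at once.

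Let $C_0=4+2\sqrt\alpha$, and let $\cO$ be the convex event that $\|G(\theta)\|_{op}\le C_0\sqrt n|\theta|$ for all $\theta$. A $\frac12$-net of $\mS^k$ shows that $\mP(\cO)\ge1-e^{-cn}$ for fixed $k$ and large $n$.

Take $|\theta|,|x|\le2$ and a frame in $\mR^{k+1}\times\mR^n$ with columns $(u_j,v_j)$. Let $U$ and $V$ be the matrices with columns $u_j$ and $v_j$. Let $S\in\mR^{m\times k}$ have columns $G(u_j)x+G(\theta)v_j$. Writing $S_a$ and $V_i$ for rows, define
\begin{equation}\label{eq:coef}
b=\sum_jG(u_j)v_j,\quad\sigma_a=|S_a|,\quad\nu^2=|U|^2|x|^2+|\theta|^2|V|^2,\quad w_i=\sqrt n|V_i|,\quad\beta=\frac1n\sum_iw_i.
\end{equation}
Then $\beta^2\le\frac1n\sum_iw_i^2\le1$, and on $\cO$
\begin{equation}\label{eq:crude}
\|S\|_{op}\le3C_0\sqrt{n/k},\qquad|S|\le3C_0\sqrt n,\qquad|b|\le C_0\sqrt n.
\end{equation}
Fix $\eta\in(0,1)$. The goal is to show that, for large $k$,
\begin{equation}\label{eq:budget}
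\frac{\sum_a(\sigma_a-\nu)^2}{|\theta|^2+\eta}+\frac{|b|^2}{|U|^2+\eta}\le n(\beta^2+\eta).
\end{equation}

Fix a large $M$ and a small $\eps_1$. Consider parameters $\pi=(\theta,x,r,\mu,\omega)$ with $|\theta|,|x|\le2$, $r\in\mR^m$, $|r|\le M\sqrt n$, $\mu\in[1/M,M]^m$, and $\omega\in[1/M,M]^n$. With $p=|\theta|^2+\eta$, define the quadratic form
\begin{align*}
q_\pi(u,v)={}&\sum_a(1-\mu_a)\big(G(u)x+G(\theta)v\big)_a^2-\big(|u|^2|x|^2+|\theta|^2|v|^2\big)\sum_a\Big(\frac1{\mu_a}-1\Big)\\
&+2r^TG(u)v-\frac{|r|^2|u|^2}{p}-p\Big(\sum_i\omega_i\Big)\sum_i\frac{v_i^2}{\omega_i}.
\end{align*}
Below, $C_M$ denotes constants that depend only on $M,\eta,\alpha$. On $\cO$, the form $q_\pi$ has operator norm at most $C_Mn$.

\step{Fixed parameters}
We use the following form of Gordon's min--max comparison \cite{Gor85,Gor88}. For a standard Gaussian matrix $A$, independent standard Gaussian vectors $g\in\mR^m$ and $h\in\mR^n$, and a compact ${\mathcal T}\subset\mR^n\times\mR^m$,
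\begin{equation}\label{eq:gordon}
\mP\big(\exists(v,z)\in{\mathcal T}:Av=z\big)\le2\,\mP\big(\exists(v,z)\in{\mathcal T}:\big|z-|v|g\big|\le h^Tv\big).
\end{equation}
It comes from comparing $y^TAv+|v|g_0-y^Tz$ with $|v|g^Ty-h^Tv-y^Tz$ over unit vectors $y$, where $g_0$ is an independent standard normal.

Fix $\pi$ and a vector $u\perp\theta$ with $|u|\le1$. Then $G(\theta)=|\theta|A$ with $A$ independent of $G(u)$. Condition on $G(u)$, and write $z$ in place of $Av$ in $q_\pi$. Let ${\mathcal T}$ be the set of $(v,z)$ with $|v|\le1$, $|z|\le C_0\sqrt n$, and $q_\pi\ge\eps_1n/2$.

Suppose $z=|v|g+e$ with $|e|\le h^Tv$, and put $\tilde g=G(u)x+|\theta||v|g$. The scalar inequality $(1-\mu)(y+y')^2\le(1/\mu-1)y^2+y'^2$ bounds the first sum in $q_\pi$ by
\[
\sum_a(1/\mu_a-1)\tilde g_a^2+p(h^Tv)^2.
\]
By Chebyshev's inequality, w.h.p.\ the first term here cancels the second term of $q_\pi$ up to $o(n)$, for all $|v|\le1$.

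Next write $G(u)^Tr=|u||r|h'$, where $h'$ is standard Gaussian and independent of $h$. Then
\[
2r^TG(u)v-|r|^2|u|^2/p\le p(h'^Tv)^2.
\]
The Gram matrix of $(\sqrt{\omega_i}h_i)_i$ and $(\sqrt{\omega_i}h'_i)_i$ is w.h.p.\ $(\sum_i\omega_i){\rm Id}_2+o(n)$. Hence
\[
(h^Tv)^2+(h'^Tv)^2\le\Big(\sum_i\omega_i+o(n)\Big)\sum_iv_i^2/\omega_i.
\]
Together these bounds give $q_\pi\le o(n)$. So the right side of (\ref{eq:gordon}), averaged over $G(u)$, tends to zero uniformly in $\pi$. A finite net of vectors $u$ now shows that w.h.p.\ $q_\pi\le\eps_1n$ on all unit vectors $(u,v)$ with $u\perp\theta$. In particular, the second largest eigenvalue of $q_\pi$ is at most $\eps_1n$.

\step{All parameters at once}
Let $F_\pi=\max_\Sigma\sum_jq_\pi(u_j,v_j)$. This is the mean of the $k$ largest eigenvalues of $q_\pi$. For large $k$, it is therefore w.h.p.\ at most $(\eps_1+C_M/k)n\le2\eps_1n$.

The norms $\|U\|_{op}$, $\|V\|_{op}$, and $|UV^T|$ are all at most $k^{-1/2}$. A change of $(G_0,\dots,G_k)$ of unit Frobenius norm thus changes $S$ and $b$ by at most $4k^{-1/2}$. By (\ref{eq:crude}), $F_\pi$ is $C_M\sqrt{n/k}$-Lipschitz on $\cO$. Extend it by projecting onto $\cO$. Gaussian concentration about the median gives
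\[
\mP(\{F_\pi>3\eps_1n\}\cap\cO)\le\exp(-\eps_1^2kn/C_M).
\]
On $\cO$, the function $F_\pi/n$ is $C_M$-Lipschitz in $\pi$, if we use the Euclidean norm for $\theta,x,r/\sqrt n$ and the maximum norm for $\mu,\omega$. A net of accuracy $\eps_1/C_M$ has at most $\exp(C'(n+k))$ points, where $C'$ does not depend on $k$. For large $k$ the union bound succeeds. With probability $1-e^{-cn}$, we get $F_\pi\le4\eps_1n$ for all $\pi$.

\step{Choosing the parameters}
We have
\[
\sum_jq_\pi(u_j,v_j)=\sum_a\Big(\sigma_a^2+\nu^2-\mu_a\sigma_a^2-\frac{\nu^2}{\mu_a}\Big)+2r^Tb-\frac{|r|^2|U|^2}{p}-\frac pn\sum_i\omega_i\sum_i\frac{w_i^2}{\omega_i}.
\]
Take $\mu_a$ and $\omega_i$ to be $\nu/\sigma_a$ and $w_i$, clipped to $[1/M,M]$, with $0/0=1$. Then
\[
\mu_a\sigma_a^2+\frac{\nu^2}{\mu_a}\le2\sigma_a\nu+\frac{\sigma_a^2+\nu^2}{M},\qquad\frac1n\sum_i\omega_i\le\beta+\frac1M,\qquad\frac1n\sum_i\frac{w_i^2}{\omega_i}\le\beta+\frac1M.
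\]
Take $r=pb/(|U|^2+\eta)$, which is allowed if $M\ge5C_0/\eta$. The two terms containing $r$ then add up to at least $p|b|^2/(|U|^2+\eta)$. After dividing by $p\ge\eta$, we find that the left side of (\ref{eq:budget}) is at most
\[
n(\beta+1/M)^2+n\big((9C_0^2+4\alpha)/M+4\eps_1\big)/\eta.
\]

\begin{proposition}\label{prop:budget}
For every $\eta\in(0,1)$ and all sufficiently large $k$, the following holds with probability at least $1-e^{-cn}$ for large $n$. The event $\cO$ occurs, and (\ref{eq:budget}) holds for all $|\theta|,|x|\le2$ and all frames.
\end{proposition}
\begin{proof}
In the bound above, choose $M$ large, then $\eps_1$ small, and then $k$ large.
\end{proof}

\subsection{Decoupling the columns and the rows}

Fix an integer $L\ge2$. Then take $\eta$ small, $k$ large, and $n$ large, in this order. Fix matrices for which the conclusion of Proposition \ref{prop:budget} holds, and suppose that they admit an $\eta$-approximate $k$-selection or $k$-web. The goal is to construct a $(2/L)$-ladder. The matrices are no longer random in this subsection, and constants in $O(\cdot)$ depend only on $\alpha$ and $L$.

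Proposition \ref{prop:top} gives a compact set $\Gamma\subset\{(\theta,x):|\theta|=1,\ x\in\cS_\eta(G(\theta))\}$ and a $k$-diffusion $z_s=(\theta_s,x_s)$ such that
\[
\mE\dist(z_T,\Gamma)^2\le\eta^2/16,\qquad\theta_0=0\ \mbox{ or }\ x_0=0.
\]
Here the subscript on $\theta$ denotes time. For a web, we keep $\theta_s=(1,0,\dots,0)$ and $U_s=0$. With the coefficients (\ref{eq:coef}) evaluated along the path, It\^o's formula for the margins $X_s=G(\theta_s)x_s$ reads
\[
dX_s=b_s\,ds+S_s\,dB_s,\qquad X_0=0.
\]
Introduce the two clocks $P_s=|\theta_0|^2+\int_0^s|U_r|^2dr$ and $Q_s=|x_0|^2+\int_0^s|V_r|^2dr$. They satisfy $P_s+Q_s\ge s$ and $P_0Q_0=0$.

\step{Conditioning on a good event}
The process $\dist(z_s,\conv\Gamma)^2$ is a submartingale. By the inequalities of Markov and Doob, with probability at least $7/8$ we have $\dist(z_T,\Gamma)\le\eta$ and $|\theta_s|,|x_s|\le1+2\eta$ for all $s\le T$.

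The processes $|\theta_s|^2-P_s$ and $|x_s|^2-Q_s$ are martingales. While $|\theta_s|,|x_s|\le2$, their quadratic variations grow at rate at most $16/k$. So for large $k$, with probability at least $1/2$ the preceding bounds hold and also
\begin{equation}\label{eq:clocks}
\big||\theta_s|^2-P_s\big|\le\eta,\qquad\big||x_s|^2-Q_s\big|\le\eta,\qquad s\le T\wedge3.
\end{equation}
On this event $T<3$, because $P_s+Q_s\ge s$. It follows that $P_T=1+O(\eta)$ and $Q_T=1+O(\eta)$.

Let $\tau_l=T\wedge\inf\{s:Q_s\ge l/L\}$ for $l<L$, and let $\tau_L=T$. By the pigeonhole principle, there are numbers $\gamma_l\ge0$ and a sub-event ${\mathcal E}$ of probability at least $\frac12(\eta/4)^L$ on which
\begin{equation}\label{eq:gamma}
\gamma_l\le\int_{\tau_{l-1}}^{\tau_l}\beta_s^2\,ds\le\gamma_l+\eta,\qquad1\le l\le L.
\end{equation}

From now on we work under $\mP(\cdot|{\mathcal E})$. Its entropy relative to Wiener measure is $H=\log(1/\mP({\mathcal E}))$, and we take $k$ so large that $H\le\eta^2k$. By F\"ollmer's theorem \cite{Fol85}, there is an adapted drift $h_s$ with $\mE\int|h_s|^2ds=2H$ such that $\tilde B=B-\int h_s\,ds$ is a Brownian motion. Put
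\[
\tilde x_s=x_0+\int_0^sV_r\,d\tilde B_r,\qquad\tilde X_s=\int_0^sb_r\,dr+\int_0^sS_r\,d\tilde B_r.
\]
Since $\|V\|_{op}\le k^{-1/2}$, and by (\ref{eq:crude}), removing the drift changes $x_T$ and $X_T/\sqrt n$ by $O(\sqrt{H/k})=O(\eta)$ in $L^2$. Therefore
\begin{equation}\label{eq:terminal}
\mE\dist(\tilde x_T,\mB^n)^2=O(\eta^2),\qquad\mE\dist(\tilde X_T,I^m)^2=O(\eta^2n).
\end{equation}

\step{Determining the column part}
Choose a column $i$ uniformly at random, and let $B'$ be an independent scalar Brownian motion. Put
\[
\varsigma=\sign B'_1,\qquad\tilde Y_s=\sqrt n\,\tilde x_{s,i},\qquad Y=\varsigma\,\sign\tilde Y_T.
\]
Then $Y$ has mean zero, and $\|Y-\varsigma\tilde Y_T\|=O(\eta)$ by (\ref{eq:terminal}). Also $d\tilde Y_s=w_{s,i}\,dB^{(i)}_s$ for the scalar Brownian motion $dB^{(i)}=V_i\,d\tilde B/|V_i|$. Here and below, a fixed unit vector is used when a row vanishes.

Let $\cF_0$ be trivial. For $l\ge1$ with $l/L\ge Q_0$, and for $l=L$, let $\cF_l$ be generated by $i$, $B'$, and the path up to $\tau_l$. For the remaining $l$ we have $\tau_l=0$. There we let $\cF_l$ be generated by $i$ and by $B'$ up to the time $u$ at which $Q_0\frac2\pi\arcsin u=l/L$. The identity
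\begin{equation}\label{eq:arcsin}
\big\|\mE[\sign B'_1|B'_u]\big\|^2=\tfrac2\pi\arcsin u,
\end{equation}
together with $\|\tilde Y_{\tau_l}\|^2=\mE Q_{\tau_l}$, gives $t_l=l/L+O(\eta)$ for all $l$.

If $\gamma_l=0$, let $W_l$ be a fresh standard normal, added to the $\sigma$-fields from level $l$ on. Otherwise let $\tau_l'\le\tau_l$ be the first time at which $\int_{\tau_{l-1}}^{\tau'_l}\beta_s^2ds=\gamma_l$, and set
\[
W_l=\varsigma\gamma_l^{-1/2}\int_{\tau_{l-1}}^{\tau'_l}\beta_s\,dB^{(i)}_s.
\]
The integral has deterministic quadratic variation, so $W_l$ is standard normal and independent of $\cF_{l-1}$. The average of $w_{s,i}$ over $i$ is $\beta_s$, so $\mE[\varsigma\tilde Y_TW_l]=\sqrt{\gamma_l}$. In both cases $c_l=\sqrt{\gamma_l}+O(\eta)$.

\step{Determining the row part}
Choose a row $a$ uniformly at random and put $dB^{(a)}=S_a\,d\tilde B/\sigma_a$. Split its margin as $\tilde X_{s,a}=N_s+R_s$, where $N_0=R_0=0$ and
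\[
dN_s=\nu_s\,dB^{(a)}_s,\qquad dR_s=b_{s,a}\,ds+(\sigma_{s,a}-\nu_s)\,dB^{(a)}_s.
\]
Let $\hat P_s=P_s+\eta(2+s)$. Then $\hat P_s\ge|\theta_s|^2+\eta$, $\hat P_s'=|U_s|^2+\eta$, and $\hat P_T=1+O(\eta)$. For $s\ge\tau_l$ write $\bar R=R_s-R_{\tau_l}$. The drift of $\bar R^2/\hat P$ is
\[
\frac{2\bar Rb_a}{\hat P}-\frac{\bar R^2\hat P'}{\hat P^2}+\frac{(\sigma_a-\nu)^2}{\hat P}\le\frac{b_a^2}{\hat P'}+\frac{(\sigma_a-\nu)^2}{\hat P}.
\]
Averaging over $a$ and using (\ref{eq:budget}) and (\ref{eq:gamma}), we obtain
\begin{equation}\label{eq:remain}
\alpha\|R_T-R_{\tau_l}\|^2\le\sum_{j>l}\gamma_j+O(\eta)=\cB_l+O(\eta).
\end{equation}

By (\ref{eq:clocks}), the quadratic variation of $N$ is $\langle N\rangle_s=P_sQ_s+O(\eta)$. Continue $N$ after $T$ with unit volatility. By the Dambis--Dubins--Schwarz theorem, $N_s=Z_{\langle N\rangle_s}$ for a Brownian motion $Z$ in the time-changed filtration $(\cG_t)$. Since $\langle N\rangle_T=1+O(\eta)$, we have $\|Z_1-N_T\|=O(\sqrt\eta)$.

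Define $D$ by letting $Z_1+D$ be the point of $I$ nearest to $\tilde X_{T,a}$. By (\ref{eq:terminal}), $\|D-R_T\|=O(\sqrt\eta)$.

For $l<L$, either $\tau_l=0$ or $Q_{\tau_l}=l/L$. Hence $\langle N\rangle_{\tau_l}\le l/L+O(\eta)<t_{l+1}$, and $R_{\tau_l}$ is $\cG_{t_{l+1}}$-measurable. Now (\ref{eq:remain}) gives
\[
\alpha\|D\|^2\le\cB_0+O(\sqrt\eta),\qquad\alpha\|D-D_{l+1}\|^2\le\cB_l+O(\sqrt\eta)\le\cB_{l+1}+\frac1L+O(\sqrt\eta).
\]
For small $\eta$, this is a $(2/L)$-ladder.

\begin{proposition}\label{prop:obs}
If $\alpha>\alad$, there are $k$, $\eta$, and $c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$, there is no $\eta$-approximate $k$-selection and no $\eta$-approximate $k$-web.
\end{proposition}
\begin{proof}
Choose $L$ for which no $(2/L)$-ladder exists, and apply the construction above.
\end{proof}

\section{From ladders to continuous maps -- the construction}
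\label{sec:con}

\subsection{Gaining a margin}

Let $I^\delta$ be the set of points of $I$ at distance at least $\delta$ from its complement. We show that any decrease in density buys a fixed $\delta$.

First we build a reference ladder on an arbitrary grid $0=t_0<\dots<t_L=1$. Take $Y^*=\sign B'_1$ and reveal $B'$ up to the times $u_l=\sin(\pi t_l/2)$. Let $W_l^*$ be its normalized increments. By (\ref{eq:arcsin}), this column part has the prescribed $t_l$. Moreover $(c_l^*)^2=\frac2\pi(u_l-u_{l-1})$, so
\[
\cB_l^*=\tfrac2\pi(1-u_l)\ge\tfrac2\pi(1-t_l)^2.
\]

For the row part, choose $\delta_0>0$ such that $I^{\delta_0}$ has nonempty interior. Let $f$ be a probability density relative to the standard normal law that is the square of a smooth function compactly supported in $I^{\delta_0}$. Weight the law of a Brownian motion $X$ by $f(X_1)$, and write $\mE_0$ for the unweighted expectation. By Girsanov's theorem, $X_t=Z_t+\int_0^th_s\,ds$, where $Z$ is a Brownian motion and $h_s=\mE_0[f'(X_1)|X_s]/\mE_0[f(X_1)|X_s]$. The Cauchy--Schwarz inequality gives
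\[
\|h_s\|^2\le A^2:=\mE_0[f'(X_1)^2/f(X_1)]<\infty.
\]
Thus $D^*=\int_0^1h_s\,ds$ satisfies
\begin{equation}\label{eq:ref}
Z_1+D^*\in I^{\delta_0},\qquad\|D^*-D^*_l\|\le A(1-t_l)\le2A\sqrt{\cB_l^*}.
\end{equation}
In particular $\alad>0$. Also $\alad<\infty$, since (\ref{eq:link}) at $l=0$ gives $\alpha\|\dist(Z_1,I)\|^2\le1+\eps$.

Now let $(\alpha',I)$ be feasible and let $\alpha<\alpha'$. Take an $\eps$-ladder for $(\alpha',I)$ and the reference ladder on its grid. Mix the column parts by a coin that is revealed at level $1$ and selects the reference with probability $\rho$. The $t_l$ do not change, and the new coefficients are $\hat c_l=(1-\rho)c_l+\rho c_l^*$. So $\hat\cB_l$ is at least $(1-\rho)^2\cB_l$ and at least $\rho^2\cB^*_l$.

View $D$ and $D^*$ as functions of $Z_{t_1},\dots,Z_{t_L}$, and put $\hat D=(1-\lambda)D+\lambda D^*$. By convexity, $Z_1+\hat D\in I^{\lambda\delta_0}$. By (\ref{eq:link}) and (\ref{eq:ref}),
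\[
\sqrt\alpha\,\|\hat D-\hat D_l\|\le\Big(\frac{\sqrt{\alpha/\alpha'}}{1-\rho}+\frac{2A\lambda\sqrt\alpha}{\rho}\Big)\sqrt{\hat\cB_l+\eps}.
\]

\begin{proposition}\label{prop:margin}
We have $0<\alad<\infty$. If $\alpha<\alad$, then $(\alpha,I^\delta)$ is feasible for some $\delta>0$.
\end{proposition}
\begin{proof}
Choose $\rho$ and then $\lambda$ so that the last bracket is at most $1$. Neither depends on $\eps$.
\end{proof}

\subsection{A ladder gives a Lipschitz algorithm}

Take an $\eps$-ladder in which $D$ is a function of the normalized increments $\zeta_l=(Z_{t_l}-Z_{t_{l-1}})/\sqrt{t_l-t_{l-1}}$. Let $\xi'$ be an independent standard normal. Put $H_0=\{0\}$ and $H_l=L^2(\xi',\zeta_1,\dots,\zeta_{l-1})$ for $1\le l\le L+1$. Since $D_{l-1}\in H_l$ and $c_l^2\le\eps$,
\[
\alpha\dist(D,H_l)^2\le\cB_l+2\eps,\qquad0\le l\le L.
\]

\step{Decomposing the correction}
Split $D$ into its components in $H_l\ominus H_{l-1}$. Starting from the last one, shrink them until their total squared norm has dropped by $2\eps/\alpha$ or nothing is left. The result $D'$ satisfies $\alpha\|D-D'\|^2\le2\eps$ and $\alpha\dist(D',H_l)^2\le\cB_l$.

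Mixing $W_l$ with a fresh normal lowers $c_l$ to any prescribed value in $[0,c_l]$. Do this so that $\cB_l$ becomes $\min(\cB_l,\alpha\|D'\|^2)$. The last inequalities persist, now with equality at $l=0$.

The projection of $\sqrt\alpha D'$ onto $H_1$ has squared norm at least $\cB_0-\cB_1=c_1^2$. Since $H_1$ is infinite dimensional, it contains a unit vector $e_1$ with $\mE[\sqrt\alpha D'e_1]=c_1$. The remainder $\sqrt\alpha D'-c_1e_1$ is orthogonal to $e_1$ and has squared norm $\cB_1$. For $l\ge1$, its squared distance to $H_l\cap e_1^\perp$ is at most $\cB_l$. Repeating the argument gives
\begin{equation}\label{eq:decomp}
\sqrt\alpha\,D'=\sum_{l=1}^Lc_le_l,\qquad e_l\in H_l\ \mbox{ orthonormal}.
\end{equation}

On the column side, the variables $a_l=(Y_l-Y_{l-1})/\sqrt{t_l-t_{l-1}}$ are orthonormal. Each $W_l$ is independent of the past. By successive conditional sampling we can therefore realize $a_l$ as a function of $W_1,\dots,W_l$ and of an independent standard Gaussian vector $\xi''$.

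\step{Alternating products}
Approximate the functions $a_l$ and $e_l$ in $L^2$ by bounded Lipschitz functions of the same variables, and restore orthonormality by the Gram--Schmidt procedure. The resulting errors can be made arbitrarily small. Give each row its own seed $\xi'$ and each column its own seed $\xi''$. For $l=1,\dots,L$, applying the functions coordinatewise, compute
\begin{align*}
{\bf e}_l&=e_l(\xi',\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{l-1}),&{\bf W}_l&=m^{-1/2}G^T{\bf e}_l-\alpha^{1/2}\sum_{j<l}\mE[e_l\zeta_j]\,{\bf a}_j,\\
{\bf a}_l&=a_l(\xi'',{\bf W}_1,\dots,{\bf W}_l),&\boldsymbol\zeta_l&=n^{-1/2}G{\bf a}_l-\alpha^{-1/2}\sum_{j\le l}\mE[a_lW_j]\,{\bf e}_j.
\end{align*}
This is approximate message passing with memory, with the Onsager coefficients written through Stein's identity. The state evolution theorem \cite{BM11,JM13} states that the empirical laws of the coordinates of $({\bf W}_l)_l$ and of $(\boldsymbol\zeta_l)_l$, jointly with the seeds, converge in probability in the quadratic Wasserstein distance. The limits are centered Gaussian vectors, independent of the seeds, with covariances $\mE[e_le_j]$ and $\mE[a_la_j]$. Both covariances are the identity here.

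Output $\cA=n^{-1/2}\sum_l\sqrt{t_l-t_{l-1}}\,{\bf a}_l$. Up to the approximation error, the coordinates of $\sqrt n\cA$ have the limiting law of $Y$. By the formula for $\boldsymbol\zeta_l$ and by (\ref{eq:decomp}), the coordinates of $G\cA$ have the limiting law of
\[
Z_1+\alpha^{-1/2}\sum_j\mE[YW_j]\,e_j=Z_1+D'.
\]
Hence $\cA\in\cS_{2\sqrt\eps}(G)$ w.h.p.

Finally, in the recursion replace $G$ by its projection onto $\{\|G\|_{op}\le C_0\sqrt n\}$. W.h.p.\ this changes nothing, and it makes every step Lipschitz with a constant independent of $n$.

\begin{proposition}\label{prop:alg}
If $(\alpha,I)$ is feasible, then $\alpha$ is attainable for $I$. The algorithms can be chosen equivariant under permutations of the rows and of the columns, together with their seeds.
\end{proposition}
\begin{proof}
The construction above applies for every $\eps$ and treats all rows, and all columns, alike.
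\end{proof}

\subsection{Moving from approximate to exact solutions}

Fix $k$. Let $\bG$ be the matrix obtained by stacking $G_0,\dots,G_k$; for webs, take $\bG=G_0$. In this subsection, constants $C$ depend only on $k$ and $\alpha$. Let $\Delta(\rho)=\sqrt\rho\log(e^2/\rho)$, which is increasing on $(0,1]$.

For $y\in\mB^n$, let $\bg_i$ be $y_i$ times the $i$-th column of $\bG$, and let $\bg(A)=\sum_{i\in A}\bg_i$. Chi-square tails and a union bound show that w.h.p., for every row $a$ and every nonempty $J\subset[n]$,
\begin{equation}\label{eq:rows}
\sum_{i\in J}\bg_{i,a}^2\le C\rho\log(e^2/\rho),\qquad\rho=|J|/n.
\end{equation}
This event does not depend on $y$.

We also need that, w.h.p.,
\begin{equation}\label{eq:ball}
\mbox{for every $z$ with $|z|\le\sqrt n/2$ there is }\bar y\in\conv\mB^n\mbox{ with }\|\bG\bar y-z\|_\infty\le C.
\end{equation}
By separation, it suffices that $\max_{y\in\mB^n}u^T\bG y+C\|u\|_1\ge\sqrt n/2$ for every unit vector $u$. This is clear if $\|u\|_1\ge\sqrt n/C$. For any $\lambda>0$, the remaining unit vectors form a set of Gaussian width at most
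\[
\lambda\sqrt n/C+\big((k+1)m\,\mE(|g_0|-\lambda)_+^2\big)^{1/2},
\]
which is below $0.1\sqrt n$ for suitable $\lambda$ and $C$. By Gordon's inequality \cite{Gor85}, the expectation of $\min_u\max_yu^T\bG y$ over this set is at least $(\sqrt{2/\pi}-0.1)\sqrt n$. Gaussian concentration gives (\ref{eq:ball}).

We now fix $\bG$ satisfying (\ref{eq:rows}) and (\ref{eq:ball}). The next four steps are deterministic. They use the partial coloring method \cite{Spe85,Gia97}, in the spirit of \cite{Mat95}.

\step{Halving}
Let $|J|=N=\rho n$, and let ${\mathfrak A}$ be a family of subsets of $J$ whose VC dimension is bounded in terms of $k$. We claim that there is a partition $J=J_+\cup J_-$, with $|J_\pm|\le\frac34N$ if $N\ge2$, such that
\begin{equation}\label{eq:halve}
\|\bg(A\cap J_+)-\bg(A\cap J_-)\|_\infty\le C\Delta(\rho)\qquad\mbox{for all }A\in{\mathfrak A}.
\end{equation}

Let $\chi\in\mR^J$ be standard Gaussian. Dudley's bound for VC classes \cite[Chapter 8]{Ver18} gives
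\[
\mE\sup_{A\in{\mathfrak A}}\Big|\sum_{i\in A}\chi_i\bg_{i,a}\Big|\le C\Big(\sum_{i\in J}\bg_{i,a}^2\Big)^{1/2}.
\]
Let $K_a$ be the symmetric convex set of $\chi$ for which this supremum is at most $C\Delta(\rho)$. By (\ref{eq:rows}) and concentration, its Gaussian measure is at least $1-c\rho$, where $c$ is as small as we wish once $C$ is large. Intersect all the $K_a$ with the slab $|\sum_i\chi_i|\le C\sqrt N$. By the Gaussian correlation inequality \cite{Roy14}, the intersection $K$ has measure at least $e^{-N/100}$.

Each translate $K+\chi/4$ with $\chi\in\{\pm1\}^J$ has measure at least $e^{-N/32-N/100}$. Some point therefore lies in more than $e^{0.65N}$ translates. A Hamming ball of radius $N/4$ has at most $e^{0.57N}$ points, so two of the corresponding sign vectors differ in at least $N/4$ places. Half their difference lies in $4K\cap\{0,\pm1\}^J$ and colors at least a quarter of $J$.

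Repeat on the uncolored coordinates. The errors are summable, which gives (\ref{eq:halve}) and $\big||J_+|-|J_-|\big|\le C\sqrt N$. This proves the claim when $N$ exceeds a constant. For bounded $N$, any split into nearly equal parts works by (\ref{eq:rows}).

\step{Ordering}
Under the same assumptions, there are distinct thresholds $s_i\in(0,1)$, $i\in J$, such that
\begin{equation}\label{eq:order}
\big\|\bg(\{i\in A:s_i\le t\})-t\,\bg(A)\big\|_\infty\le C\Delta(\rho)\qquad\mbox{for all }A\in{\mathfrak A},\ t\in[0,1].
\end{equation}
To construct them, halve $J$. Order $J_+$ recursively inside $(0,\frac12)$ and $J_-$ inside $(\frac12,1)$. The error at $t$ equals the error in the half that contains $t$, plus $\min(t,1-t)$ times the difference in (\ref{eq:halve}). The total is at most $C\sum_j\Delta((3/4)^j\rho)\le C\Delta(\rho)$.

\step{Repairing}
Let $\rho$ be a fixed negative power of $2$. We claim that if $y\in\mB^n$ and $|\bG y-{\bf p}|\le\rho\sqrt n/2$, then flipping at most $\rho n$ coordinates of $y$ gives an $x\in\mB^n$ with
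\begin{equation}\label{eq:repair}
\|\bG x-(1-\rho){\bf p}\|_\infty\le C\Delta(\rho).
\end{equation}

Apply (\ref{eq:ball}) to $z=(1-\rho)({\bf p}-\bG y)/\rho$. The point $x'=(1-\rho)y+\rho\bar y$ satisfies $\|\bG x'-(1-\rho){\bf p}\|_\infty\le C\rho$. Its coordinates are $x'_i=y_i(1-2\rho f_i)$ with $f_i\in[0,1]$.

Round $(f_i)$ to the indicator of a set one binary digit at a time, as in \cite{LSV86}. That is, truncate the binary expansions with negligible error, halve the set of coordinates whose last digit is $1$, round one half up and the other down, and repeat. This changes $\sum_if_i\bg_i$ by at most $C$ in the maximum norm.

Now halve the resulting set $j=\log_2(1/\rho)$ times, always keeping the smaller half. The final set $F$ has $|F|\le\rho n$ and
\[
\Big\|\bg(F)-\rho\sum_if_i\bg_i\Big\|_\infty\le C\rho+C\sum_{\ell\le j}2^{\ell-j}\Delta(2^{-\ell})\le C\Delta(\rho).
\]
Flipping the coordinates in $F$ proves (\ref{eq:repair}).

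\step{Filling}
Take a fine symmetric cubical grid on the boundary of $[-1,1]^{k+1}$, subdivide it barycentrically, and project it to $\mS^k$. This gives a centrally symmetric triangulation of arbitrarily small mesh $h$ whose vertex degrees are at most $C$. Rank each vertex by the dimension of the grid cell of which it is the center. The vertices of a simplex have distinct ranks.

Suppose that points $x^v\in\mB^n$ are assigned to the vertices $v$, and that adjacent ones differ in at most $3\rho n$ coordinates. Let $J_v$ be the set of coordinates in which $x^v$ differs from the point of some neighbor. Then $|J_v|\le C\rho n$.

We define $\hat\varphi:\mS^k\to\mB^n$ by induction on the rank, with $\hat\varphi(v)=x^v$. In barycentric coordinates, a point of a simplex with top vertex $v$ is $\theta=(1-t)\theta'+tv$, where $\theta'$ lies in the opposite face. Obtain $\hat\varphi(\theta)$ from $\hat\varphi(\theta')$ by resetting to $x_i^v$ every coordinate $i\in J_v$ with $s_i^v\le t$.

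The thresholds $s^v_i$ are those of (\ref{eq:order}), for $y=x^v$ and for the family of all sets $\{i:\hat\varphi_i(\theta')\ne x^v_i\}\subset J_v$ that occur. On any $N$ coordinates this family has at most $C(N+1)^k$ traces, because a trace is determined by a simplex and by the positions of at most $k$ numbers among earlier thresholds. Its VC dimension is thus bounded in terms of $k$. By (\ref{eq:order}),
\[
\|\bG\hat\varphi(\theta)-(1-t)\bG\hat\varphi(\theta')-t\bG x^v\|_\infty\le C\Delta(\rho).
\]

For each $v$, now replace the jumps at the thresholds $s_i^v$ by linear ramps on disjoint small intervals inside $(0,1)$. The resulting map $\varphi:\mS^k\to\conv\mB^n$ is continuous. At each $\theta$ it agrees with $\hat\varphi$ outside at most $k$ coordinates. By (\ref{eq:rows}), these coordinates affect the margins by $o(1)$. Hence every vertex $x$ of the smallest face containing $\varphi(\theta)$ satisfies
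\begin{equation}\label{eq:fill}
\Big\|\bG x-\sum_v\lambda_v(\theta)\,\bG x^v\Big\|_\infty\le C\Delta(\rho),
\end{equation}
where $\lambda_v(\theta)$ are the barycentric coordinates. The constant does not depend on $h$. If $x^{-v}=-x^v$ for all $v$, we can use the same thresholds at $v$ and $-v$, and then $\varphi$ is odd.

\step{Choosing the vertices -- selections}
Let $\alpha<\alad$. By Propositions \ref{prop:margin} and \ref{prop:alg}, $\alpha$ is attainable for $I^{2\delta}$ with some $\delta>0$. Choose $\rho$ small in terms of $\delta$ and $k$. Then choose $\eps$ small in terms of $\rho$, and a $\Lambda$-Lipschitz algorithm $\cA$ for $I^{2\delta}$ with tolerance $\eps$. Finally choose $R$ large and $h$ small.

Let $y^v$ be the point of $\mB^n$ nearest to $\cA(G(v),\xi)$. The Jacobian of $\cA$ has rank at most $n$, so $|\nabla\cA|^2\le\Lambda^2$. Expanding in Hermite polynomials gives
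\[
\mE|\cA(G(v),\xi)-\cA(G(v'),\xi)|^2\le\Lambda^2|v-v'|^2.
\]
There are finitely many vertices. By Gaussian concentration, w.h.p.\ all adjacent $y^v$ differ in at most $\rho n$ coordinates.

Fix $v$. For each row $a$, split the vector $((G_jy^v)_a)_{0\le j\le k}$ into its component $(G(v)y^v)_a\,v$ and its component in $v^\perp$. The latter components are i.i.d.\ standard Gaussian in $v^\perp$, because $y^v$ depends only on $G(v)$ and $\xi$. Define ${\bf p}$ by projecting each $(G(v)y^v)_a$ onto $I^{2\delta}$ and deleting the orthogonal components of norm above $R$. W.h.p.\ $|\bG y^v-{\bf p}|\le\rho\sqrt n/2$, and (\ref{eq:repair}) gives a point $x^v$.

Let $|\theta-v|\le h$. Up to an error $hR+C\Delta(\rho)$, each entry of $G(\theta)x^v$ is a point of $I^{2\delta}$ multiplied by $(1-\rho)\theta^Tv$. By convexity, such a product lies within $(\rho+h)\dist(0,I^{2\delta})$ of $I^{2\delta}$. Hence $G(\theta)x^v\in(I^\delta)^m$. By (\ref{eq:fill}), the filling of the points $x^v$ is a $k$-selection.

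\step{Choosing the vertices -- webs}
For the SBP, attach an independent Gaussian vector in $\mR^{k+1}$ to each row and each column. Let $r(v)\in\{\pm1\}^m$ and $r'(v)\in\{\pm1\}^n$ be the signs of their inner products with $v$. Put
\[
G^v=\diag(r(v))\,G_0\diag(r'(v)).
\]
Let $y^v$ be $\diag(r'(v))$ times the point of $\mB^n$ nearest to $\cA(G^v,\xi)$. Each $G^v$ is a standard instance and $I$ is symmetric, so w.h.p.\ $G_0y^v$ is within $C\eps\sqrt n$ of $(I^{2\delta})^m$. Moreover $G^{-v}=G^v$, so $y^{-v}=-y^v$.

For adjacent $v$ and $v'$, w.h.p.\ at most a fraction $h$ of the row signs and of the column signs differ. Fix such signs. Then $G^v$ and $G^{v'}$ agree outside a fraction $2h$ of the entries. By equivariance, each entry $e$ has $\mE|\partial_e\cA|^2\le\Lambda^2/(mn)$. Conditioning on the common entries and applying the Poincar\'e inequality gives
\[
\mE|\cA(G^v,\xi)-\cA(G^{v'},\xi)|^2\le8h\Lambda^2.
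\]
So again, w.h.p.\ all adjacent $y^v$ differ in at most $\rho n$ coordinates.

Apply (\ref{eq:repair}) to one vertex of each antipodal pair, with ${\bf p}$ the projection of $G_0y^v$ onto $(I^{2\delta})^m$, and set $x^{-v}=-x^v$. By (\ref{eq:fill}), the odd filling of these points is a $k$-web.

\begin{proposition}\label{prop:exact}
If $\alpha<\alad$, then for every $k$ a $k$-selection exists w.h.p. For the SBP, a $k$-web exists w.h.p.\ as well.
\end{proposition}
\begin{proof}
These are the two maps just constructed.
\end{proof}

\subsection{Putting the two directions together}

\begin{theorem}\label{thm:main}
Consider the ABP with any $\kappa\in\mR$, or the SBP with any $\kappa>0$. Then $0<\aalg=\alad<\infty$, and the following hold for all large $n$.
\begin{enumerate}
\item[(a)] Let $\alpha<\aalg$. For every $k$, w.h.p.\ there is a $k$-selection and, for the SBP, a $k$-web. For every $\eps>0$, some $O(1)$-Lipschitz algorithm $\eps$-fails with probability at most $e^{-cn}$.
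\item[(b)] Let $\alpha>\aalg$. There are $k$, $\eps$, and $c>0$, depending only on $\alpha$ and $I$, with the following properties. With probability at least $1-e^{-cn}$ there is no $k$-selection and, for the SBP, no $k$-web, whether exact or $\eps$-approximate. Moreover, for all $\Lambda,d\ge1$, which may depend on $n$,
\begin{equation}\label{eq:power}
\mP(\cA\ \eps\mbox{-fails})\ge\begin{cases}c\,(\Lambda\sqrt n)^{-k}&\mbox{if $\cA$ is $\Lambda$-Lipschitz},\\ c\,d^{-k}&\mbox{if each $\cA(\cdot,\xi)$ is a polynomial map of degree at most $d$}.\end{cases}
\end{equation}
\item[(c)] Let $\alpha$ be any density at which solutions exist w.h.p., and let $\eps>0$. There are $C,c>0$ such that, for every $\Lambda\ge1$, some $\Lambda$-Lipschitz algorithm $\eps$-fails with probability at most $Cn^3/\Lambda+e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) and (b) with $\alad$ in place of $\aalg$, and then identify the two thresholds. Part (a) follows from Propositions \ref{prop:alg} and \ref{prop:exact} and from (\ref{eq:expfail}).

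For (b), take $k$ and $\eta$ from Proposition \ref{prop:obs} and put $\eps=\eta/2$. That proposition excludes approximate selections and webs.

To exclude exact ones, we show that $\cC(G(\theta))\subset\cS_\eps(G(\theta))$ for all $\theta\in\mS^k$. By a net argument, with probability $1-e^{-cn}$ the event $\cO$ holds and every column of every $G(\theta)$ has $\ell_1$ norm at least $m/2$. Consider a face of $\cC(G(\theta))$ with center $x$ and with set of free coordinates $J$. For every row $a$,
\[
n^{-1/2}\sum_{i\in J}|G(\theta)_{ai}|\le(G(\theta)x)_a+|\kappa|.
\]
Summing over $a$ gives $|J|=O(\sqrt n)$. The points of the face are thus within $o(1)$ of $\mB^n$, and they satisfy all constraints by convexity.

For (\ref{eq:power}), take a net of $\mS^k$ with geodesic mesh $h$ and $O(h^{-k})$ points, and put $\varphi(\theta)=\cA(G(\theta),\xi)$. Suppose that $\cO$ holds and that $\cA$ does not $\eps$-fail at any net point.

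If $\cA$ is $\Lambda$-Lipschitz, then $\varphi$ is $C_0\Lambda\sqrt n$-Lipschitz, and we take $h=c'/(\Lambda\sqrt n)$. If $\cA$ has degree at most $d$, we take $h=c'/d$. Bernstein's inequality on great circles shows that $\varphi$ is $d\max|\varphi|$-Lipschitz. Since $|\varphi|\le2$ on the net, we get $\max|\varphi|\le4$ for $c'\le\frac12$.

In both cases, a small enough $c'$ makes $\varphi$ an $\eta$-approximate $k$-selection. By Proposition \ref{prop:obs}, with probability at least $1/2$ the algorithm must therefore fail at some net point. Each net point is a standard instance, so the union bound gives (\ref{eq:power}).

For constant $\Lambda$, (\ref{eq:power}) is incompatible with (\ref{eq:expfail}). No density above $\alad$ is therefore attainable. Together with (a), this gives $\aalg=\alad$.

For (c), take $\xi\in\mR^n$ and $\lambda=\min(1,\eps/16)$. Let $\cA$ be the mean of the Gibbs measure on $\mB^n$ with energy
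\[
E(x)=\dist(Gx,I^m)+\lambda\xi^Tx
\]
and inverse temperature $\Lambda/(2\sqrt n)$. Each $E(x)$ is $2$-Lipschitz in $(G,\xi)$, so $\cA$ is $\Lambda$-Lipschitz. The quantity $\min_x\dist(Gx,I^m)$ is $1$-Lipschitz and has median zero. Except with probability $e^{-cn}$, it is at most $\eps\sqrt n/4$ and $|\xi|\le2\sqrt n$. Every minimizer of $E$ then lies in $\cS_{\eps/2}(G)$.

We finish with the isolation argument of \cite{MVV87}. For each $i$, consider the difference between the minima of $E$ over $\{x_i>0\}$ and over $\{x_i<0\}$. It equals $2\lambda\xi_i/\sqrt n$ plus a term independent of $\xi_i$. With probability at least $1-2n^3/(\lambda\Lambda)$, all $n$ differences exceed $2n^{3/2}/\Lambda$ in absolute value. The minimizer is then unique and carries all but $2^ne^{-n}$ of the Gibbs mass, so $\cA\in\cS_\eps(G)$ on the event $\|G\|_{op}\le C_0\sqrt n$.
\end{proof}

\section{Practical implications}
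\label{sec:prac}

For the zero-margin ABP, \cite[Theorem 1]{ZS26} gives a density below which Lipschitz maps come arbitrarily close to solutions, and above which they stay away from all nearly feasible sign vectors. That density is $\aalg$, and the computer-assisted bounds of \cite{ZS26} give
\[
0.7624<\aalg<0.7625.
\]
By Theorem \ref{thm:main}, this number can be defined without mentioning algorithms. It is the density at which solutions can no longer be made to follow the data continuously in many parameters. It lies below the LE breakdown interval $(0.77,0.78)$ reported in \cite{Sto25b}, and well below the capacity $\alpha_c\approx0.833$.

The bound (\ref{eq:power}) covers procedures that are very unstable. One example is a neural network of depth $o(n/\log n)$ with Lipschitz activations and weight matrices of polynomial norm. Another is a division-free arithmetic circuit of depth $o(n)$ and fan-in two, of any size. Above $\aalg$, neither can have an exponentially small failure probability.

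For constant $\Lambda$, the results of \cite{HSS26,ZS26} are stronger than (\ref{eq:power}), since they give failure with high probability. Part (c) shows that this stronger conclusion is false for large polynomial $\Lambda$. Inside the gap, the smallest failure probability of a $\Lambda$-Lipschitz algorithm is $\Lambda^{-\Theta(1)}$ throughout the range $n^4\le\Lambda\le e^{cn}$.

For the SBP, let $\alpha_k$ be the supremum of the densities at which a $k$-web exists w.h.p. Then $\alpha_0$ is the capacity and $\alpha_1$ is the wide web threshold. A web restricts to a web on the equator, so Theorem \ref{thm:main} gives, for every $\kappa>0$,
\[
\alpha_0\ge\alpha_1\ge\alpha_2\ge\cdots,\qquad\lim_{k\to\infty}\alpha_k=\aalg.
\]
In particular, with Gaussian disorder a cluster of diameter $n$ exists all the way up to $\aalg$. The coincidence asked about in \cite[Question 1]{ALS22} thus holds for Lipschitz algorithms and webs of unbounded dimension.

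\section{Conclusion}

The large deviation approach of \cite{Sto25a} was motivated by the belief that rare, well connected sets of solutions determine the computational gap. We proved an exact form of this belief for binary perceptrons. The deciding property is the existence of continuous families of solutions of every dimension. It holds below the Lipschitz threshold and fails above it. Its failure forces a power-law lower bound on the failure probability of algorithms with any Lipschitz constant or degree.

We have not decided whether $\alpha_1$, or any single $\alpha_k$, already equals $\aalg$ at a fixed margin. Our results also do not exclude polynomial-time algorithms that succeed with probability $1-o(1)$ above $\aalg$.

\end{document}
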